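# Averaging Inside One Tree: Greedy Partition Trees Beat the Regression-Tree Rate for Smooth Nondegenerate Models in Dimension Eight and Above

Claude

*Autonomous unpublished manuscript*

## Abstract

A regression tree predicts a constant on each covariate cell. When the regression function varies in all $d$ covariates, this limits honest trees to squared error $N^{-2/(d+2)}$, however smooth the function is. The usual remedy is to average many randomized trees. We show that one greedy Partition Tree, which also splits the outcome, performs such an average by itself.

We consider a bounded scalar outcome, $d\ge4$ continuous covariates, and positive $C^3$ densities satisfying explicit nondegeneracy conditions. The tree's conditional mean and conditional distribution function then have squared error at most $N^{-28/(12d+43)}$ up to logarithms, on average over a constant-factor range of its two stopping parameters. The conditions define an open set of models. It contains Gaussian linear models with nonzero coefficients and correlated covariates, truncated far in the tails.

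When the mean varies in all covariates, this rate is polynomially faster than that of every honest covariate tree for $d\ge8$. For $d\ge22$ it is polynomially faster than that of every covariate tree with at most $N$ leaves, even one that knows the truth.

## 1 Introduction

Most decision trees partition only the covariate space. This is true of CART [4], and also of the probabilistic trees CADET [7] and CDTree [18], which attach a distribution to each cell. We call such axis-aligned trees *covariate trees*. Their predicted mean is a step function. Tan, Agarwal and Yu [14] showed that honest versions cannot improve on the rate $N^{-2/(d+2)}$, even for a linear regression function.

Averaging shifted partitions cancels first-order bias. This idea underlies Scott's averaged shifted histogram [11] and the faster rates of purely random and Mondrian forests [2, 9], whose partitions are drawn without reference to the responses. For greedy trees, polynomial rates are known under sufficient impurity decrease [6, 8]. Recent work obtains adaptive rates for smoothness at most one, for CART [17] and for greedy density trees [12]. These guarantees for greedy trees do not pass the step-function barrier.

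Angelim and Leite [1] introduced Partition Tree, which greedily partitions the joint space of covariates and outcome. They prove consistency of the greedy rule under a gain-margin assumption on the selected splits, and give no rate. In their experiments the tree also has a better average RMSE rank than CART, although it is not trained for squared error. This raises a basic question about the method. Does splitting the outcome achieve anything that a covariate tree cannot?

In this paper we prove that it does, for an open class of smooth nondegenerate models with $d\ge4$ covariates. Each outcome level of a Partition Tree sees its own covariate grid, and a conditional mean integrates over these levels. We show that the log-loss gain drives the grids out of phase, so that their biases cancel to a polynomial degree. For $d\ge8$ the resulting rate beats $N^{-2/(d+2)}$. The tree uses no exploration splits, random splits, resampling or sample splitting. To our knowledge, this is the first such rate for a single greedy tree with constant leaves.

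Several ingredients have precedents:

- Uniform concentration over cells is used in [15, 17].
- Wycoff [16] analyzes the midpoint splits that greedy trees make on linear functions.
- Cube-root fluctuations of split points were studied in [3, 5].
- The density in Lemma B.3 is an analogue of the cube-root companding law of quantization [10].
- The cancellation step uses van der Corput's first-derivative method [13].

All the estimates we need are proved in the appendix.

## 2 Methodology

### 2.1 Setting

We observe $N$ independent copies of $(X,Y)\in\mathcal Z=[0,1]^d\times[0,1]$. The covariates have density $p$, and $Y$ has conditional density $f(x,\cdot)$ given $X=x$. Write $P$ for the joint law, $\nu(dz)=p(x)\,dx\,dy$, and
$$g=\sqrt f .$$

The outcome is coordinate $0$ and the covariates are coordinates $1,\dots,d$. The index $j$ always denotes a covariate. Subscripts on $f$ and $g$ denote partial derivatives. A box $A=A_X\times A_Y$ has volume $|A|$ and side lengths $\ell_k(A)$.

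### 2.2 Estimator

We use the estimator of [1]. Let $n_{XY}(A)$ count the observations in $A$, and let $n_X(A)$ count those with $X_i\in A_X$. On each leaf $A$, set
$$\hat f=\hat c_A:=\frac{n_{XY}(A)}{n_X(A)\,|A_Y|}.$$
The normalized estimator is $\bar f(x,y)=\hat f(x,y)/\int\hat f(x,y')\,dy'$. We take it to be uniform if the denominator vanishes.

### 2.3 Tree Construction Algorithm

The root is $\mathcal Z$. Splitting $A$ into $A_l$ and $A_r$ has empirical gain
$$\widehat G=\frac1N\Big[n_{XY}(A_l)\log\hat c_{A_l}+n_{XY}(A_r)\log\hat c_{A_r}-n_{XY}(A)\log\hat c_A\Big],$$
with $0\log0=0$. Candidate thresholds are midpoints of consecutive observed values. The values come from the observations in $A_X$ for a covariate split, and from those in $A$ for an outcome split.

We use two stopping parameters from the implementation of [1], the minimum target volume $b$ and the minimum split gain $\tau$. A candidate is *admissible* if both children have outcome side at least $b$. The admissible split of largest gain is made repeatedly, until all gains are below $\tau$. Equal gains are resolved by a fixed order. The final tree does not depend on the order in which leaves are visited.

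Put
$$L=\log N,\qquad h=(L/N)^{12/(12d+43)},\qquad b_N=h^{7/12},\qquad \tau_N=b_Nh^{d+2}.$$
We take
$$(\tau,b)\in[\tau_N,2\tau_N]\times[b_N,2b_N].\tag{1}$$

### 2.4 Why outcome splits average

This subsection is an informal guide to the proof. A typical leaf has covariate sides of order $h$. Along a line in direction $j$, the approximation error is therefore a sawtooth of height about $h$.

Greedy splits do not bisect length exactly. To second order, they bisect the measure with density $(p\,g_j^2)^{1/3}$. The frequency of the sawtooth thus drifts along the line. The part of the drift that depends on $y$ is proportional to
$$\kappa_j=g_{jj}/g_j .$$

Two outcome levels at distance $v$ are separated by the tree at scale $v$. Over a length $v$, their grids slide apart by about $v^3$. They decorrelate when $v^3\gg h$. The tree therefore acts as an ensemble of about $h^{-1/3}$ uncorrelated trees, and its squared bias falls from $h^2$ to $h^{7/3}$.

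## 3 Convergence Rate

The *profile* of a box along coordinate $k$ is the function $m_k(t)$ giving the $p$-weighted average of $f$ over the slice $\{z_k=t\}$ of the box. This also makes sense when some sides are single points.

**Assumption 3.1 (Smoothness).** The functions $p$ and $f$ are positive and $C^3$ on their closed domains.

**Assumption 3.2 (Visible variation).**

1. For each $k\in\{0,\dots,d\}$, the functions $g_k$ and $g_{kk}$ have no common zero.
2. Every closed box other than a point has a nonconstant profile.

This plays the role of sufficient impurity decrease [6]. It excludes XOR-type boxes, on which no split has positive population gain.

**Assumption 3.3 (Twist).** For each covariate $j$, the function $g_j\,g_{jj0}-g_{jj}\,g_{j0}$ has no zero.

Where $g_j\neq0$, this function equals $g_j^2\,\partial_y\kappa_j$. Some twist is forced by normalization. Differentiating $\int g^2dy=1$ gives $\int gg_j\,dy=0$ and $\int gg_{jj}\,dy=-\int g_j^2\,dy$. Hence $g_{jj}(x,\cdot)$ is never a constant multiple of a nonzero $g_j(x,\cdot)$.

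For distinct covariates $j,k$, define, where $g_jg_k\ne0$,
$$V_{jk}=\frac{g_{jj}}{3g_j}-\frac{g_{jk}}{g_k}-\frac{\partial_j\log p}{3}.$$

**Assumption 3.4 (No persistent ties).** For all distinct covariates $j,k$:

1. $g_{jj}g_{kk}\ne9g_{jk}^2$ wherever $g_jg_k=0$.
2. Wherever $V_{jk}=V_{kj}=0$, the derivatives $g_0,\dots,g_d$ and $\partial_yV_{jk}$ are all nonzero.

This prevents two covariates from having nearly equal gains over a large region. All four assumptions concern the distribution alone.

**Theorem 3.5.** *Let $d\ge4$ and let Assumptions 3.1–3.4 hold. There is a constant $C=C(d,p,f)$ such that the following hold for all large $N$.*

*(a) With probability at least $1-N^{-2}$, for every pair in (1), the tree has at most*
$$K_N=C\,(N/L)^{(12d+7)/(12d+43)}$$
*leaves, and $\|\bar f-f\|_\infty\le Cb_N$.*

*(b) Let $\psi:[0,1]\to[-1,1]$ have total variation at most $1$. Then*
$$\mathbb E\int\Big(\int\psi(y)\,(\bar f-f)(x,y)\,dy\Big)^2p(x)\,dx\ \le\ C\,L^{C}\,N^{-28/(12d+43)}.$$
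*The expectation is over the sample and over an independent pair $(\tau,b)$, uniform on (1).*

*Proof.* See Appendix C.4. ∎

The choice $\psi(y)=y$ gives the conditional mean. Taking $\psi=\mathbf 1_{[0,t]}$ and integrating over $t$ bounds the squared $L^2$ error of the conditional distribution function, which is the excess continuous ranked probability score. By Markov's inequality, each of these bounds holds, with one more factor $L$, for all fixed pairs in (1) outside a set of relative measure $1/L$.

**Proposition 3.6.** *The pairs $(p,f)$ satisfying Assumptions 3.1–3.4 form an open set of models in the $C^3$ topology. This set contains the following models for all sufficiently large $T$, after $[-T,T]$ is rescaled to $[0,1]$:*

- *$p$ is the restriction of a positive real-analytic function on $\mathbb R^d$, such as a constant or a multiple of a correlated Gaussian density;*
- *given $X=x$, the outcome is $\mathcal N(\theta_0+\theta\cdot x,1)$ truncated to $[-T,T]$, where $\theta_1,\dots,\theta_d\ne0$.*

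*In these models, all partial derivatives of the conditional mean are nonzero everywhere.*

*Proof.* See Appendix D.1. ∎

By openness, sufficiently small nonlinear, heteroscedastic and non-Gaussian perturbations of these models are covered too.

## 4 Comparison with Covariate Trees

Let $\mu(x)=\mathbb E[Y\mid X=x]$. Call a covariate tree *honest* if it predicts the average response in each cell, every cell contains an observation, and the partition is chosen without these responses. The partition may depend on $X_1,\dots,X_N$, on independent data and on the true distribution.

**Proposition 4.1.** *Suppose that Assumption 3.1 holds and that all partial derivatives of $\mu$ are nonzero at some point. There is $c>0$ such that:*

*(a) Every function that is constant on the cells of a partition into $K$ boxes has squared $L^2(p)$ distance at least $cK^{-2/d}$ from $\mu$.*

*(b) For large $N$, every honest covariate tree has expected squared error at least $cN^{-2/(d+2)}$.*

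Part (a) is classical, and part (b) is due to [14] for additive models. Appendix D.2 gives a short proof of this version.

**Corollary 4.2.** *Under the hypotheses of Theorem 3.5 and Proposition 4.1, consider the risk of the Partition Tree's conditional mean, averaged over (1). It is smaller by a positive power of $N$ than the risk of:*

1. *every covariate tree with at most $K_N$ leaves, if $d\ge4$;*
2. *every honest covariate tree, if $d\ge8$;*
3. *every covariate tree with at most $N$ leaves, if $d\ge22$.*

*In cases 1 and 3, the competitor's partition and leaf values are arbitrary.*

*Proof.* The exponent $28/(12d+43)$ exceeds $\frac2d\cdot\frac{12d+7}{12d+43}$ when $d>7/2$. It exceeds $2/(d+2)$ when $d>15/2$, and it exceeds $2/d$ when $d>43/2$. ∎

Case 3 covers CART, CADET, CDTree and globally optimized covariate trees, under any tuning that keeps the cells nonempty.

## 5 Conclusion

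Outcome splits let a single tree hold many covariate grids, and the greedy log-loss rule moves these grids out of phase. For smooth nondegenerate models with at least eight covariates, this yields a regression rate that no honest covariate tree attains. For the same models it also gives consistency of the greedy density estimator without a gain-margin assumption.

### Limitations and further work

The result is asymptotic and concerns a fixed distribution with a bounded scalar outcome. The assumptions are open, but we do not claim that they are generic. In particular, they exclude irrelevant covariates.

The improvement in the exponent is modest: its ratio to $2/(d+2)$ tends to $7/6$. The rate is not minimax for $C^3$ models, and we do not claim that it is sharp for this algorithm. Our proof treats the sampling error of each threshold as adversarial. Using its randomness might lower the dimension eight. Averaging over (1) serves only to avoid parameter values at which many stopping decisions are nearly tied.

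# Appendix

In Appendices A–C, the hypotheses of Theorem 3.5 hold, $N$ is large, and $(\tau,b)$ satisfies (1). The constants $c,C$, and those implicit in $\lesssim$, $\asymp$ and $O(\cdot)$, depend only on $d,p,f$. Put
$$\varepsilon=h^{1/3},\qquad \beta=h^{5/9}.$$
Then $b^2\ll h\ll b\ll\beta\ll\varepsilon$ and $L/N\asymp h\tau$. We aim for a risk bound of $L^Ch^{7/3}$. A *fiber* of a subset of $\mathcal Z$ is its section at a fixed $x$.

## A Estimator and Objective

### A.1 Uniform deviations

Let $\hat P$ and $\hat P_X$ be the empirical laws. With probability at least $1-N^{-2}$, all boxes $B$ satisfy
$$|\hat P(B)-P(B)|\lesssim\sqrt{\frac{|B|L}N}+\frac LN,\qquad |\hat P_X(B_X)-P_X(B_X)|\lesssim\sqrt{\frac{|B_X|L}N}+\frac LN.\tag{2}$$
For boxes with vertices on the grid of mesh $1/N$, this follows from Bernstein's inequality and a union bound. Any other box lies between two such boxes, possibly empty, whose volumes differ by $O(1/N)$.

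We work on this event, and use no other property of the sample. It implies that $\hat\nu(B)=\hat P_X(B_X)|B_Y|$ satisfies $|\hat\nu(B)-\nu(B)|\lesssim\sqrt{|B|L/N}+L/N$.

Fix a box $A$ and a coordinate $k$. Parametrize thresholds by $s=\nu(A_l)/\nu(A)$, and set
$$\Delta_k(s)=\frac{P(A_l)}{P(A)}-s,\qquad \hat a(s)=\frac{\hat P(A_l)}{\hat P(A)},\qquad \hat q(s)=\frac{\hat\nu(A_l)}{\hat\nu(A)}.$$
Then $\widehat G=\hat P(A)\,\mathrm{kl}(\hat a,\hat q)$, where $\mathrm{kl}$ is the Bernoulli relative entropy.

Let $\zeta^2=L/(N|A|)\asymp h\tau/|A|$, and suppose $\zeta=o(1)$. Applying (2) to $A$ and to its slabs shows that
$$\hat a-s-\Delta_k\quad\text{and}\quad\hat q-s\quad\text{have increments}\quad O\big(\zeta\sqrt{|s-s'|}+\zeta^2\big).\tag{3}$$
Both functions vanish at $0$ and $1$. Every slab of $s$-width $C\zeta^2$ contains an observation, so every $s$ is within $O(\zeta^2)$ of a candidate.

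### A.2 Properties of the profiles

Let $o_k(A)$ be the oscillation of the profile $m_k$. Call every covariate *active*, and call the outcome active in $A$ if $\ell_0(A)\ge4b$. Define
$$\omega(A)=\max_{k\text{ active}}o_k(A).$$

**Lemma A.1.** *Let $A$ be a box with nonempty interior, and let $z\in A$.*

*(a) For every $k$,*
$$o_k\lesssim\ell_k\big(|f_k(z)|+\operatorname{diam}A\big),\qquad |f_k(z)|\lesssim \frac{o_k}{\ell_k}+\operatorname{diam}A,\qquad |\Delta_k(s)|\lesssim\min(s,1-s)\,o_k .$$

*(b) There are an active $k$ and $s\in[c,1-c]$ with $|\Delta_k(s)|\gtrsim\omega(A)$, and with $\min(s,1-s)\ell_0\ge4b/3$ if $k=0$. Every active side has length $O(\sqrt{\omega(A)})$.*

*(c) We have $\operatorname{diam}A\lesssim\sqrt{\omega(A)}+b$ and $\operatorname{osc}_Af\lesssim\omega(A)+b$. If $A\subseteq A'$, then $\omega(A)\lesssim\omega(A')+b^2$.*

*Proof.* The slice weights defining $m_k$ have total mass one, so their derivatives integrate constants to zero. Hence
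$$m_k'=f_k(z)+O(\operatorname{diam}A),\qquad m_k''=f_{kk}(z)+O(\operatorname{diam}A),\qquad m_k'''=O(1).\tag{4}$$
Let $t(s)$ be the threshold with parameter $s$, and let $\bar m=P(A)/\nu(A)$. Then $\Delta_k'(s)=m_k(t(s))/\bar m-1$. Together with (4) and the mean value theorem, this proves (a).

Differentiating the definition of $s$ gives
$$t'=\ell_k\big(1+O(\operatorname{diam}A)\big),\qquad t''/t'^2=-\partial_k\log p(x)+O(\operatorname{diam}A),\qquad t'''=O(\ell_k^3).\tag{5}$$
Put $\sigma=s-\frac12$. Let $a_1=m_k't'$ and $a_2=\frac12(m_k''t'^2+m_k't'')$, both evaluated at $s=\frac12$. Then $m_k(t(s))=\text{const}+a_1\sigma+a_2\sigma^2+O(\ell_k^3)$. Integration gives
$$\Delta_k(s)=-\frac{s(1-s)}{\bar m}\Big(\frac{a_1}2+\frac{a_2\sigma}3\Big)+O(\ell_k^3),\tag{6}$$
with the remainder bounded in $C^2$.

By Assumption 3.2(1), $|f_k|+|f_{kk}|\gtrsim1$. If $\operatorname{diam}A$ is below a small constant, then (4) gives $|a_1|+|a_2|\gtrsim\ell_k^2$. Thus, for every $k$,
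$$\max\{|\Delta_k(\tfrac13)|,|\Delta_k(\tfrac23)|\}\asymp|a_1|+|a_2|\asymp o_k\gtrsim\ell_k^2 .$$
For larger boxes, Assumption 3.2(2) and compactness give $k$ and $s$ with $|\Delta_k(s)|\gtrsim1$. By (a), $\min(s,1-s)\ell_k\gtrsim1$ for this pair. This proves (b).

The first two claims of (c) follow from (a) and (b). For the third, a coordinate active in $A$ is active in $A'$, so
$$o_k(A)\lesssim\ell_k(A)\Big(\frac{o_k(A')}{\ell_k(A')}+\operatorname{diam}A'\Big)\lesssim\omega(A')+\sqrt{\omega(A)}\big(\sqrt{\omega(A')}+b\big).$$
Maximize over active $k$ and apply Young's inequality. ∎

## B Tree Construction and Split Locations

### B.1 Balanced splits

**Lemma B.1.**

*(a) If the tree splits $A$ along $k$ at $s$, then $\min(s,1-s)\gtrsim1$, $o_k(A)\gtrsim\omega(A)$, and $\tau\le\widehat G\lesssim|A|\,o_k(A)^2$.*

*(b) Every node satisfies $\omega(A)\lesssim\min_k\ell_k(A)+b^2$ and $|A|\gtrsim bh^d$. In particular, $\zeta\lesssim h^{3/2}$ and the depth is $O(L)$.*

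*(c) Every leaf satisfies $|A|\,\omega(A)^2\lesssim\tau$ and $\omega(A)\lesssim h$.*

*Proof.* Consider a node with $|A|\ge\tau\sqrt h$, so that (3) applies. We claim that every admissible split satisfies
$$\widehat G\lesssim|A|\min(s,1-s)\,o_k^2+Lh\tau.\tag{7}$$
By symmetry, take $s\le\frac12$. If $s\ge C\zeta^2$, then $\hat q\asymp s$ and $|\hat a-\hat q|\lesssim so_k+\zeta\sqrt s$. The bound $\mathrm{kl}(a,q)\le(a-q)^2/(q(1-q))$ gives (7). If $s<C\zeta^2$, then $\hat a,\hat q\lesssim\zeta^2$, while admissibility gives $\hat q\ge1/N$. So $\mathrm{kl}(\hat a,\hat q)\lesssim L\zeta^2$, and (7) again follows.

Conversely, the candidate nearest to the threshold in Lemma A.1(b) is admissible. By Pinsker's inequality and (3), the best gain $G(A)$ satisfies
$$|A|\,\omega(A)^2\lesssim G(A)+h\tau.\tag{8}$$

If $A$ is split, then $G(A)\ge\tau$, and the last terms of (7) and (8) can be absorbed. Thus
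$$\tau+|A|\,\omega(A)^2\lesssim G(A)\lesssim|A|\min(s,1-s)\,o_k^2 .$$
Both children therefore have volume $\gtrsim\tau$. By induction, the argument applies to every node. The display proves (a) when $k$ is active. When $k=0$ is inactive, it proves the last two claims of (a), and admissibility gives $\min(s,1-s)\ge\frac14$.

Let $A'$ be the last node above $A$ that was split along $k$. Then
$$\omega(A)\lesssim\omega(A')+b^2\lesssim o_k(A')+b^2\lesssim\ell_k(A)+b^2 .$$
If there is no such node, then $\ell_k(A)=1$ and the bound is trivial. It follows that
$$|A|\gtrsim b\,\omega(A)^d\qquad\text{whenever }\omega(A)\ge h.\tag{9}$$
For a leaf, (8) and (9) give (c).

A node split along an active coordinate has $|A|\omega(A)^2\gtrsim\tau$. This gives $|A|\gtrsim bh^d$ if $\omega(A)\le h$, and (9) gives the same bound otherwise. Its children have comparable volume. The inactive outcome splits along a path reduce volume by a total factor of at most $4$. This proves (b). ∎

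### B.2 Shape of small nodes

By Assumptions 3.2(1) and 3.3, the functions $g_k$ and $g_{k0}$ have no common zero. By compactness, $g_k(x,\cdot)$ has $O(1)$ zeros, and uniformly in $x$,
$$|\{y:|g_k(x,y)|\le t\}|\lesssim t.\tag{10}$$

A *class* is a vector $\rho=(\rho_0,\dots,\rho_d)$ of powers of two such that $r:=\min_k\rho_k\ge h^{1/6}$ and the set
$$\mathcal Z_\rho=\{z:\rho_k/4\le|g_k(z)|\le4\rho_k\text{ for all }k\}$$
is nonempty. There are $O(L^{d+1})$ classes. The fibers of $\mathcal Z_\rho$ have length $O(r)$.

Choose a Lipschitz function $\chi\ge0$, supported in $[\frac12,2]$, with $\sum_{i\in\mathbb Z}\chi(2^it)=1$ for $t>0$. Put $\chi_\rho=\prod_k\chi(|g_k|/\rho_k)$. Every point within distance $cr$ of $\operatorname{supp}\chi_\rho$ lies in $\mathcal Z_\rho$.

We fix a class until Appendix C.4, and put
$$\omega_*=h\,(\rho_1\cdots\rho_d)^{1/(d+2)}\lesssim h .$$
Call a node *regular* if it meets $\mathcal Z_\rho$ and has $\rho_j\ell_j\le c_0r^2$ for some covariate $j$. Here $c_0$ is a small constant.

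**Lemma B.2.**

*(a) On a regular node $A$, we have $|g_k|\asymp\rho_k$ and $o_k\asymp\rho_k\ell_k$ for all $k$. Moreover,*
$$\rho_j\ell_j(A)\asymp\omega(A)\ \text{ for every covariate } j,\qquad \ell_0(A)\lesssim\omega(A)/\rho_0+b .$$
*Every node that meets $\mathcal Z_\rho$ and has $\omega(A)\le cr^2$ is regular.*

*(b) Along a path, each dyadic range of $\omega$ contains $O(1)$ regular nodes.*

*(c) A leaf meeting $\mathcal Z_\rho$ has $\omega\asymp\omega_*$. Every regular node has $\omega\gtrsim\omega_*$ and $|A|\omega^2\gtrsim\tau(\omega/\omega_*)^{d+2}$.*

*Proof.* (a) Let $\rho_j\ell\le c_0r^2$, where $\ell=\ell_j(A)$. Let $A'$ be the last node above $A$ that was split along $j$. By Lemmas A.1 and B.1,
$$\omega(A')\lesssim o_j(A')\lesssim\ell\big(\rho_j+\sqrt{\omega(A')}+b\big).$$
Since $\ell,b\le\rho_j$, we get $\omega(A')\lesssim\rho_j\ell$. So $\operatorname{diam}A'\lesssim\sqrt{c_0}\,r+b$ is a small multiple of $r$. Hence $|g_k|\asymp\rho_k$ on $A'$, and Lemma A.1(a) gives $o_k\asymp\rho_k\ell_k$ for both $A$ and $A'$.

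For every $k$ active in $A$, it follows that $\rho_k\ell_k(A)\lesssim\omega(A')\lesssim\rho_j\ell_j(A)$. After decreasing $c_0$, we may repeat the argument with any other covariate in place of $j$. This proves the display. The last claim follows from Lemma A.1(a,c).

(b) A split along $j$ occurs when $\ell_j\asymp\omega/\rho_j$. An outcome split has $\rho_0\ell_0\gtrsim\omega$, so it occurs when $\ell_0\asymp\omega/\rho_0+b$. Each split shrinks the corresponding side by a constant factor.

(c) A regular node with $\omega\lesssim h$ has $\ell_0\asymp b$, and so $|A|\omega^2\asymp\tau(\omega/\omega_*)^{d+2}$. Apply this to the leaf and to the last covariate split above it. Lemma B.1(a,c) then gives $\omega\asymp\omega_*$. The remaining claims follow from (a) and $\ell_0\ge b$. ∎

Call a regular node *late* if $\omega(A)\le Ch$, for a large fixed $C$. A late node has $\operatorname{diam}A\lesssim b$, and $b/r\lesssim h^{5/12}=o(\varepsilon)$.

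### B.3 Location of a greedy split

Put
$$\varphi_k=(p\,g_k^2)^{1/3}.$$
For $z\in A$, let $\Phi_k(A,z)$ be the integral of $\varphi_k$ over the segment of $A$ through $z$ in direction $k$.

**Lemma B.3.**

*(a) Suppose the tree splits a regular node $A$ along $k$, and let $z\in A$. Each child receives a fraction $\frac12+O(e_k(A))$ of $\Phi_k(A,z)$, where*
$$e_k(A)=\frac{\ell_k(A)\operatorname{diam}A}{\rho_k^2}+\varepsilon\Big(\frac{\omega_*}{\omega(A)}\Big)^2 .$$
*The only exception is an outcome split with $\ell_0<2b(1+\varepsilon)$. It occurs at most once along a path, and its fraction is $\frac12+O(\varepsilon)$.*

*(b) At a late node, a selected covariate split has $s=\frac12+O(\varepsilon)$. Every candidate along $j$ with such an $s$ has gain*
$$\tfrac18\,\nu(A)\,g_j(z)^2\,\ell_j^2\,(1+O(\varepsilon)).$$

*Proof.* **Step 1: Population gain.** In the notation of (6), put $\alpha=a_1/\bar m$, so that $|\alpha|\asymp\rho_k\ell_k$. By Lemma B.1(a), we may restrict to $s\in[c,1-c]$. There,
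$$\mathrm{kl}(s+\Delta,s)=\frac{\Delta^2}{2s(1-s)}\Big(1+\frac{2\sigma\Delta}{3s(1-s)}+O(\Delta^2)\Big).$$
Substituting (6) gives, with the remainder bounded in $C^2$,
$$\Gamma(s):=\frac{\mathrm{kl}(s+\Delta_k(s),s)}{\alpha^2}=\frac{s(1-s)}8(1+\gamma\sigma)+O\Big(\frac{\ell_k^2}{\rho_k^2}\Big),\qquad \gamma=\frac{4a_2}{3a_1}-\frac\alpha3 .$$
Here $|\gamma|\lesssim\ell_k/\rho_k$, which is small. So $\Gamma$ is strongly concave, and its maximizer is
$$s^*=\tfrac12+\gamma/8+O(\ell_k^2/\rho_k^2).$$

Use (4), (5) and the identity $g_{kk}/g_k=f_{kk}/f_k-f_k/(2f)$. They give
$$\gamma=\tfrac23\,\ell_k\Big(\frac{g_{kk}}{g_k}-\partial_k\log p\Big)(z)+O\Big(\frac{\ell_k\operatorname{diam}A}{\rho_k^2}\Big).$$
In the variable $s$, the measure $\varphi_k\,dt$ has density $\varphi_k(t(s))\,t'(s)$. By (5), its logarithmic derivative equals $\gamma$, up to the same error. The fraction of its mass to the left of $s$ is therefore
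$$s-\frac\gamma2\,s(1-s)+O\Big(\frac{\ell_k\operatorname{diam}A}{\rho_k^2}\Big).\tag{11}$$
At $s=s^*$, the two terms of first order in $\gamma$ cancel.

**Step 2: Sampling error.** Put $\zeta'=\zeta/|\alpha|\gtrsim\zeta$. Since $|\alpha|\gtrsim\omega(A)$, Lemma B.2(c) gives
$$\zeta'^2\lesssim h\,(\omega_*/\omega(A))^{d+2}.$$
Let $\Psi(q,u)=\mathrm{kl}(q+\alpha u,q)/\alpha^2$. Its first two derivatives are bounded on the relevant range, uniformly in small $\alpha$. We have
$$\Gamma=\Psi\Big(s,\frac{\Delta_k}\alpha\Big),\qquad \hat\Gamma:=\frac{\widehat G}{\hat P(A)\alpha^2}=\Psi\Big(\hat q,\frac{\hat a-\hat q}\alpha\Big),$$
and $\Delta_k/\alpha$ is $O(1)$-Lipschitz. By (3), $\hat\Gamma-\Gamma$ is $O(\zeta')$ and has increments $O(\zeta'\sqrt{|s-s'|}+\zeta'^2)$.

Outside the exceptional case, the candidate nearest to $s^*$ is admissible. This is clear unless $k=0$ and $\ell_0<4b$, and then that candidate is at $\frac12+O(b/r)=\frac12+o(\varepsilon)$. Comparing it with the selected threshold $\hat s$ gives
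$$|\hat s-s^*|^2\lesssim\zeta'\sqrt{|\hat s-s^*|}+\zeta'^2 .$$
Hence $|\hat s-s^*|\lesssim\zeta'^{2/3}\lesssim\varepsilon(\omega_*/\omega(A))^2$, where we used $d\ge4$. With (11), this proves (a). In the exceptional case, admissibility itself forces $\hat s=\frac12+O(\varepsilon)$.

At a late node, $\operatorname{diam}A/r$ and $\zeta'^{2/3}$ are $O(\varepsilon)$ for every covariate. So $\hat s=\frac12+O(\varepsilon)$, and $\hat\Gamma(s)=\frac1{32}+O(\varepsilon)$ for all such $s$. Also $\hat P(A)\alpha^2=4\nu(A)g_j(z)^2\ell_j^2(1+O(\varepsilon))$. This proves (b). ∎

### B.4 The local mesh

A *block* is the first node on a path with $\operatorname{osc}_Af\le\beta$. Every leaf lies in a block, because its oscillation is $O(b)$.

**The blocks do not depend on $(\tau,b)$.** A node with oscillation above $\beta$ has $\omega\gtrsim\beta$. By Lemma B.1, it is split, its sides are $\gtrsim\beta\gg b$, and its selected split is balanced. That split is therefore admissible for every value of $b$ in (1). By induction from the root, all the trees agree down to the blocks.

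A block meeting $\mathcal Z_\rho$ is regular, and so is its parent. Lemma B.2(a) then shows that it has $\omega\asymp\beta$.

Let $n_k(A)$ be the number of splits along $k$ above $A$. For $z\in\mathcal Z_\rho$ and a regular node $A\ni z$, define
$$u_k(A,z)=\log\frac{2^{n_k(A)}\,\Phi_k(A,z)}{\varphi_k(z)},\qquad u_k(z)=u_k(\text{block of }z,\ z).$$
Thus $2^{-n}e^{u_k(z)}$ is the local mesh in direction $k$ after $n$ splits. Note that $u_k=O(L)$.

**Lemma B.4.** *Let $z\in\mathcal Z_\rho$, and let $A\ni z$ be regular.*

*(a) If $A$ contains the block of $z$, then $|u_k(z)-u_k(A,z)|\lesssim\omega(A)^2/(\rho_k^3r)$.*

*(b) If $A$ is contained in that block, then $|u_k(z)-u_k(A,z)|\lesssim\varepsilon$.*

*Proof.* Along the path of $z$, the value $u_k(\cdot,z)$ changes only at splits along $k$. Each change is bounded by the error in Lemma B.3(a).

Above the block, $\omega\gtrsim\beta\gg b$. So $\ell_k\lesssim\omega/\rho_k$, $\operatorname{diam}\lesssim\omega/r$, and $\varepsilon(\omega_*/\omega)^2\lesssim h^{7/3}/\omega^2\lesssim\omega^2$. Hence $e_k\lesssim\omega^2/(\rho_k^3r)$. Summing with Lemma B.2(b) proves (a).

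Inside the block, the first terms of $e_k$ sum to $O(\beta^2/r^4)=O(h^{4/9})$. The second terms and the exceptional split contribute $O(\varepsilon)$. This proves (b). ∎

Let $J\subseteq\mathcal Z_\rho$ be a segment in direction $j$, of length at most $w\le cr^2/\rho_j$. Stop each path at the first node that is a block or has $\ell_j\le w$. The stopped nodes cut $J$ into intervals, which we call its *$w$-pieces*. Put
$$M=1/(\rho_jr).$$

**Lemma B.5.** *There are $O(1)$ pieces. On each piece:*

*(a) $u_j+\log\varphi_j$ is a step function with total variation $O(Mw^2)$.*

*(b) For $k\ne j$, the oscillation of $u_k$ is $O\big((w^2+\beta^2)/(\rho_k^3r)\big)$.*

*Proof.* A stopped node $A$ meeting $J$ is regular, with $\ell_j(A)\gtrsim w$ and $\omega(A)\lesssim\rho_jw+\beta$. This bounds the number of pieces.

Along $J$, the function in (a) is constant on each block. By Lemma B.4(a), its jump at the threshold of a node $A'$ is $O(M\ell_j(A')^2)$. There are no jumps if $A$ is a block. Otherwise $\ell_j(A)\le w$. Since splits are balanced, the squared lengths $\ell_j(A')^2$ of the nodes split along this line sum to $O(w^2)$. This proves (a).

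For $k\ne j$, the derivative $\partial_ju_k(A,z)$ is a weighted average of $\partial_j\log\varphi_k$ over the $k$-segment through $z$, minus the value at $z$. It is therefore $O(\ell_k/\rho_k^2)$. So $u_k(A,\cdot)$ varies on the piece by $O(\ell_j\ell_k/\rho_k^2)=O(\omega(A)^2/(\rho_k^3r))$. Now apply Lemma B.4(a). ∎

## C Rate Proofs

### C.1 A sublevel estimate

**Lemma C.1.** *Let $v,M',\delta>0$ with $\delta/v\ge1/N$. Let $R$ be a function on an interval $J$ with $|J|\le\min\{1,v/(4M')\}$. Suppose that, for every $w\le|J|$, each subinterval of length at most $w$ can be cut into at most $C_0$ intervals on which*
$$|R(t)-R(t')|\ge v|t-t'|-M'w^2-\delta .$$
*Then each set $\{|R-a|\le\delta\}$ can be covered by $L^{C}$ intervals of length $6\delta/v$, where $C$ depends only on $C_0$.*

*Proof.* The part of the set in an interval of length $w$ is covered by $C_0$ intervals of length
$$(3\delta+M'w^2)/v\le\max\{6\delta/v,\ 2M'w^2/v\}.$$
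Iterate, starting from $w=|J|$. Until the length reaches $6\delta/v$, each step squares the number $2M'w/v$, which starts at most $\frac12$. So $O(\log L)$ steps suffice. They produce $C_0^{O(\log L)}=L^{O(1)}$ intervals. ∎

### C.2 Near ties

For $z\in\mathcal Z_\rho$ and distinct covariates $j,k$, set
$$T_{jk}=u_j-u_k+\log|g_j/g_k|,\qquad U_j=\log(p\,g_j^2/8)+2u_j+\sum_{i=0}^du_i .$$
Call $z$ a *tie* if one of the numbers
$$u_0(z)-\log b,\qquad U_j(z)-\log\tau,\qquad T_{jk}(z)$$
lies within $C_1\varepsilon$ of $(\log2)\mathbb Z$. Here $C_1$ is a large constant, fixed by the next lemma.

**Lemma C.2.** *Let $w\le\varepsilon r$. If a $w$-piece contains a point $z$ that is not a tie, then all leaves meeting the piece have the same vector $(n_0,\dots,n_d)$.*

*Proof.* Let $z'$ lie in the piece. Since $r^2\ge\varepsilon$ and $\beta^2/r^4\le\varepsilon$, Lemma B.5 gives $u_k(z')=u_k(z)+O(\varepsilon)$ for all $k$. Also $g_k(z')=g_k(z)(1+O(\varepsilon))$. By Lemma B.4(b), every late node containing $z'$ has
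$$\ell_k=2^{-n_k}e^{u_k(z)}(1+O(\varepsilon)).\tag{12}$$
Let $A$ be the leaf of $z'$, and let $A'$ be the last node above it with a covariate split. Both are late.

**Step 1: Outcome depth.** Suppose $\ell_0(A')\ge2b(1+\varepsilon)$. Then the outcome candidate nearest to $s=\frac12$ is admissible. By (6), it has $|\Delta_0|\gtrsim rb\ge h^{3/4}$, so its gain is $\gtrsim|A'|h^{3/2}$. The selected gain is $O(|A'|h^2)$, which is a contradiction.

Hence both $A$ and $A'$ have outcome side in $[b,2b(1+\varepsilon))$. Since $z$ is not a tie, (12) shows that for both nodes $n_0$ is the unique integer with $2^{-n_0}e^{u_0(z)}\in(b,2b)$. In particular, $A'$ is the parent of $A$.

**Step 2: Covariate depths.** Put $W_j(n)=2^{-n}e^{u_j(z)}|g_j(z)|$. Any two of these numbers differ by a factor of at least $e^{C_1\varepsilon}$. By Lemma B.3(b) and (12), a covariate split at a late node on the path of $z'$ uses the coordinate with the largest $W_j(n_j)$.

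For each $j$, the last split along $j$ above $A$ or $A'$ occurs at a late node, because $\omega\asymp\rho_j\ell_j$. The depth vectors of $A$ and $A'$ therefore satisfy
$$W_j(n_j-1)>W_k(n_k)\qquad\text{for all covariates } j,k .$$
Consider the sequence of vectors that starts at $0$ and repeatedly increments the coordinate with the largest $W_j(n_j)$. The displayed inequalities say that $A'$ and $A$ give consecutive terms of this sequence.

Along the sequence, the number $\max_j2^{-2n_j-\sum_{i=0}^dn_i}e^{U_j(z)}$ strictly decreases. Since $z$ is not a tie, Lemma B.3(b) shows that it is above $\tau$ at $A'$ and below $\tau$ at $A$. This determines the depths of $A$ from $z$ alone. ∎

Write $\mathbb E_{\tau,b}$ for the average over (1), with the sample fixed.

**Lemma C.3.** *Let $\mathcal T$ be the set of ties in $\operatorname{supp}\chi_\rho$, and let $\mathcal T_x$ be its fibers. Then*
$$\mathbb E_{\tau,b}\int|\mathcal T_x|^2dx\lesssim L^C\varepsilon .$$

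*Proof.* The functions $u_k$ do not depend on $(\tau,b)$. So each point is a tie of one of the first two kinds with probability $O(\varepsilon)$. These ties contribute $O(\varepsilon)$.

Fix $j\ne k$ and consider the ties of $T_{jk}$. Only $O(L)$ multiples of $\log2$ are relevant. We split the ties into $O(L)$ sets, and use the fact that $\int|S_x|^2dx\le a|S|$ when all fibers of $S$ have length at most $a$. We have
$$\begin{pmatrix}V_{jk}\\V_{kj}\end{pmatrix}=\begin{pmatrix}g_{jj}/3&-g_{jk}\\-g_{jk}&g_{kk}/3\end{pmatrix}\begin{pmatrix}1/g_j\\1/g_k\end{pmatrix}+O(1).\tag{13}$$
By Assumption 3.4(1), the matrix is uniformly invertible near $\{g_jg_k=0\}$. The common zero set of $V_{jk}$ and $V_{kj}$ is therefore compact. By Assumption 3.4(2), it is covered by finitely many open cubes on whose doubles all $|g_i|$ and $|\partial_yV_{jk}|$ are bounded below. Let $\mathcal U$ be the union of these cubes.

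**Outside $\mathcal U$.** Put $m=\min(\rho_j,\rho_k)\ge r$. By (13) and compactness, $|V_{jk}|+|V_{kj}|\gtrsim1/m$. By symmetry, it suffices to treat the points where $|V_{jk}|\gtrsim1/m$.

Cut each line in direction $j$ into equal segments of length about $cr\min(r,m^2)$. A segment containing such a point of $\operatorname{supp}\chi_\rho$ lies in $\mathcal Z_\rho$. It has $|V_{jk}|\gtrsim1/m$ throughout, because $V_{jk}$ has derivative $O(m^{-2})$ there. Now
$$T_{jk}=\big(\log|g_j/g_k|-\log\varphi_j\big)+(u_j+\log\varphi_j)-u_k ,$$
and the first bracket has derivative $V_{jk}$ along the segment. By Lemma B.5, Lemma C.1 applies with $v\asymp1/m$, $M'\asymp1/(m^3r)$ and $\delta\asymp\varepsilon$. The ties occupy a fraction of the segment that is at most
$$\frac{L^C\varepsilon m}{r\min(r,m^2)}\lesssim\frac{L^C\varepsilon}{r^2}.$$
The volume and the fiber lengths of $\mathcal Z_\rho$ are $O(r)$. So the contribution is $O(L^C\varepsilon)$.

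**Inside $\mathcal U$.** Here $r\gtrsim1$. Within the doubled cubes, the set $\{|V_{jk}|\le v\}$ has fibers of length $O(v)$. The points with $|V_{jk}|\le\sqrt\varepsilon$ thus contribute $O(\varepsilon)$.

For dyadic $v\ge\sqrt\varepsilon$, treat the points with $|V_{jk}|\asymp v$ as above, using segments of length about $cv$ and $M'\asymp1$. The ties occupy a fraction at most $L^C\varepsilon/v^2$ of a set whose volume and fiber lengths are $O(v)$. Each $v$ therefore contributes $O(L^C\varepsilon)$. ∎

### C.3 Cancellation across outcome levels

Let $c_j(z)$ be the midpoint of side $j$ of the leaf containing $z$. The first-order error in direction $j$, localized to the class, is
$$E(z)=\chi_\rho(z)\,f_j(z)\,(x_j-c_j(z)).$$
It satisfies $|E|\lesssim\omega_*\lesssim h$.

**Proposition C.4.** *For every measurable $\psi$ with $|\psi|\le1$,*
$$\mathbb E_{\tau,b}\int\Big(\int\psi(y)E(x,y)\,dy\Big)^2dx\lesssim L^Ch^{7/3}.$$

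*Proof.* Let $w_0\asymp\varepsilon r$ be a power of two that is a sufficiently small multiple of $\varepsilon r$. Cut each line in direction $j$ into dyadic *windows* of length $w_0$. Call a window *live* if it meets $\operatorname{supp}\chi_\rho$. A live window lies in $\mathcal Z_\rho$, and we cut it into $w_0$-pieces.

**Step 1: Removing ties.** Call a piece *clean* if all leaves meeting it have the same $n_j$. By Lemma C.2, every other piece consists of ties. By Lemma C.3, those pieces contribute $O(L^Ch^2\varepsilon)$. From now on, we set $E=0$ outside the clean pieces.

**Step 2: Replacing the error by a sawtooth.** Give each node $A$ the address $\sum_{i\le n_j(A)}\iota_i2^{-i}$. Here $\iota_i$ is $1$ if the path to $A$ turns right at its $i$th split along $j$, and $0$ otherwise. For $z$ in a block $B$, define
$$\xi(z)=\text{address of }B+2^{-n_j(B)}\times\big(\text{fraction of }\Phi_j(B,z)\text{ to the left of }z\big).$$
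Along a live window, $\xi$ is continuous, including at block boundaries. Its derivative is $e^{-u_j}$. On a clean piece whose leaves have $n_j=n$, set
$$\Theta=2^n\xi,\qquad \lambda=\frac1{\partial_j\Theta}=2^{-n}e^{u_j},\qquad \tilde E=\chi_\rho\,f_j\,\lambda\,S(\Theta),$$
where $S(t)=t-\lfloor t\rfloor-\frac12$. Set $\tilde E=0$ elsewhere. By Lemmas B.2 and B.4(b), $\lambda\asymp\omega_*/\rho_j$.

If all splits below the block bisected $\Phi_j$ exactly, then $\Theta$ would take consecutive integer values at the two ends of each leaf. The error of a new threshold is the mean of the errors at the two ends of its node, plus its own displacement. By Lemma B.3(a), a split of $A$ along $j$ has displacement $O(e_j(A)\,\omega(A)/\omega_*)$ on the scale of $\Theta$. Summing along the path, the endpoint errors are $O(\varepsilon_1)$, where
$$\varepsilon_1=\varepsilon+\frac{\beta^3}{r^4\omega_*}.$$

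Across a leaf, $\lambda$ varies by a factor $1+O(\varepsilon)$. Hence $x_j-c_j=\lambda\,(S(\Theta)+O(\varepsilon_1))$, except on a fraction $O(\varepsilon_1)$ of the leaf's side. So $(E-\tilde E)^2$ has mean $O(\omega_*^2\varepsilon_1)$ along that side. If $\varepsilon_1$ is not small, this bound is trivial.

The leaves concerned lie in $\mathcal Z_\rho$. By Cauchy–Schwarz on the fibers,
$$\int\Big(\int|E-\tilde E|\,dy\Big)^2dx\lesssim r^2\omega_*^2\varepsilon_1\lesssim h^2\varepsilon+\frac{h\beta^3}{r^2}\lesssim h^{7/3}.$$

Finally, replace $S$ in $\tilde E$ by its Fourier sum of order $\lceil1/h\rceil$. Since $\lambda\lesssim w_0$, this changes $\tilde E$ by $O(h^{3/2})$ in $L^2$ on each line. The Fourier sum has no constant term, and the absolute values of its coefficients sum to $O(L)$.

It remains to prove
$$\iiint\Big|\int\tilde E(x,y)\,\tilde E(x,y')\,dx_j\Big|\,dx_{-j}\,dy\,dy'\lesssim L^Ch^2\varepsilon.\tag{14}$$
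Only windows that are live on both lines contribute.

**Step 3: Pairs with similar drift.** Put $D=|\kappa_j(x,y)-\kappa_j(x,y')|$. Let $\mathcal S(v)$ be the set of triples $(x,y,y')$ with both points in $\mathcal Z_\rho$ and $D\le v$.

By Assumption 3.3, $\kappa_j(x,\cdot)$ is monotone on each of $O(1)$ intervals. On $\mathcal Z_\rho$, its derivative has size $\asymp\rho_j^{-2}$. With (10), this gives
$$|\mathcal S(v)|\lesssim\min\{r^2,\ r\rho_j^2v\}.\tag{15}$$
When both points lie in $\mathcal Z_\rho$, we have $D\lesssim1/\rho_j$, and $D$ is locally $O(M)$-Lipschitz in $x_j$.

Let $v_0=\varepsilon/(r\rho_j^2)$. The windows with $D\le v_0$ at their left endpoint lie in $\mathcal S(Cv_0)$. By (15), they contribute $O(L^Ch^2\varepsilon)$ to (14).

**Step 4: Pairs with different drift.** Fix one of the $O(L)$ relevant values $v=2^iv_0$ with $i\ge0$. Consider the windows with $D\in(v,2v]$ at their left endpoint. Group them into dyadic segments $J$ of length
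$$l\asymp c\min\{v/M,\ r^2/\rho_j\}.$$
Since $v_0/M=\varepsilon/\rho_j$, our choice of $w_0$ ensures $l\ge w_0$. A segment containing such a window lies in $\mathcal Z_\rho$ on both lines, and has $D\asymp v$ throughout.

On $J$, put $R=u_j(\cdot,y)-u_j(\cdot,y')$. The derivative of $\log\varphi_j(\cdot,y)-\log\varphi_j(\cdot,y')$ has size $\frac23D$ and constant sign. By Lemma B.5(a), $R$ therefore satisfies the hypothesis of Lemma C.1, with slope $cv$ and $M'=CM$.

Define
$$\delta_0=C(M\varepsilon^2+v\varepsilon r)=O(\varepsilon).$$
Let $I$ be the intersection of two clean pieces, one from each line. Each window contains $O(1)$ such intervals. On $I$, the total variation of $R$ is $O(vw_0+Mw_0^2)$, which is at most $\delta_0$. Also
$$\frac\lambda{w_0}\lesssim\frac h{\rho_j\varepsilon r}=M\varepsilon^2\le\delta_0 .$$

Fix the two depths $n,n'$, for which there are $O(L^2)$ choices. Fix also two nonzero Fourier modes $m,m'$. We must bound the integrals
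$$\int_IH\,e^{2\pi i\phi}\,dx_j,\qquad \phi=m\,\Theta(\cdot,y)-m'\,\Theta(\cdot,y').$$
Here $H$ is the product of the two amplitudes $\chi_\rho f_j\lambda$. Its supremum and total variation on $I$ are $O(h^2)$. The phase is continuous, and
$$\phi'=\frac m{\lambda(\cdot,y)}\big(1\pm e^{R-a}\big),\qquad a=\log\big(2^{n-n'}|m/m'|\big).$$

Suppose that $|R-a|\ge\delta$ on $I$, where $\delta_0\le\delta\le1$. Since the variation of $R$ is at most $\delta$, the function $R-a$ keeps its sign on $I$. Then $H/\phi'$ has supremum and total variation $O(h^2\sup\lambda/\delta)$. Integration by parts gives
$$\Big|\int_IH\,e^{2\pi i\phi}\,dx_j\Big|\lesssim h^2w_0\,\frac{\delta_0}\delta .$$
If $\inf_I|R-a|<\delta_0$, we use the trivial bound $O(h^2w_0)$.

For $\delta\ge\delta_0$ we have $\delta/v\gtrsim w_0$. By Lemma C.1, at most $L^C\delta/(vw_0)$ windows of $J$ meet the set $\{|R-a|\le2\delta\}$. Summing over dyadic $\delta$, the integrals in $J$ total at most a constant times
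$$L^Ch^2\delta_0/v+h^2\delta_0\,l\ \lesssim\ L^Ch^2\delta_0/v .$$
The last step uses $l\lesssim\rho_j\lesssim1/v$. Summing over depths and Fourier modes costs only powers of $L$.

**Step 5: Integration over pairs.** The segments of Step 4 lie in $\mathcal S(Cv)$. Their contribution to (14) is therefore at most $L^Ch^2$ times
$$\frac{\delta_0}{vl}\,|\mathcal S(Cv)|\lesssim\Big(\frac{M\varepsilon^2}v+\varepsilon r\Big)\Big(\frac Mv+\frac{\rho_j}{r^2}\Big)\min\{r^2,\ r\rho_j^2v\}.$$
Expand the product. Use $r^2$ for the term that does not contain $M$, and $r\rho_j^2v$ for the other three. This gives the bound
$$\frac{\varepsilon^2}{rv}+\frac{\varepsilon^2\rho_j^2}{r^2}+2\varepsilon r\rho_j\lesssim\varepsilon ,$$
since $v\ge v_0$ and $r^2\ge\varepsilon$. Summing over $v$ proves (14). ∎

### C.4 Proof of Theorem 3.5

By Lemma B.1(b), the tree has $O(h^{-d-7/12})$ leaves. This is the stated bound $K_N$.

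On a leaf $A$, put $f_\pi=P(A)/\nu(A)$. Let $f^\circ(x,y)$ be the average of $f(x,\cdot)$ over $A_Y$. Decompose
$$f-\hat f=\underbrace{(f_\pi-\hat f)}_{(\mathrm I)}+\underbrace{(f-f^\circ)}_{(\mathrm{II})}+\underbrace{(f^\circ-f_\pi)}_{(\mathrm{III})}.$$

**Bounding (I).** By (2) and Lemma B.1(b), $|f_\pi-\hat f|\lesssim\zeta\lesssim h^{3/2}$. Since $f$ has oscillation $O(b)$ on every leaf, we get $\|\hat f-f\|_\infty\lesssim b$. So the normalizer $Q(x)=\int\hat f(x,y)\,dy$ is $1+O(b)$, and part (a) follows.

**Bounding (II).** For fixed $x$, this term integrates to zero over each outcome bin. Its integral against $\psi$ is therefore at most
$$\sum_{A:\,x\in A_X}\operatorname{osc}_{A_Y}(\psi)\ \ell_0(A)^2\sup_A|f_0| .$$
If $\ell_0<4b$, then $\ell_0^2\sup_A|f_0|\lesssim b^2\asymp h^{7/6}$. Otherwise the outcome is active, and Lemmas A.1 and B.1(c) give $\ell_0\lesssim\sqrt h$ and $\ell_0\sup_A|f_0|\lesssim h$. The oscillations of $\psi$ sum to at most $1$. So the integral is $O(h^{7/6})$.

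**Bounding (III).** The value $f_\pi$ is the $p$-weighted average of $f^\circ$ over $A_X$. By Lemmas A.1 and B.1(c),
$$|f^\circ-f_\pi|\le\sum_j\ell_j\sup_A|f_j|\lesssim h .$$
The function $1-\sum_\rho\chi_\rho$ is supported where $\min_k|g_k|\le2h^{1/6}$. By (10), this part contributes $O(h^{7/6})$ to the integral against $\psi$.

A leaf meeting $\mathcal Z_\rho$ has $\ell_j\lesssim h/r$ and diameter $O(b)$. Its $p$-weighted centroid differs from its center by $O(\ell_j\,b)$ in coordinate $j$. Taylor's formula gives, on $\mathcal Z_\rho$,
$$f^\circ-f_\pi=\sum_jf_j(z)(x_j-c_j(z))+O(hb/r),$$
and $hb/r\lesssim h^{17/12}$. Multiply by $\chi_\rho$, and apply Proposition C.4 to each class and each covariate.

Combining the three bounds, on the event (2) we have
$$\mathbb E_{\tau,b}\int\Big(\int\psi\,(\hat f-f)\,dy\Big)^2dx\lesssim L^Ch^{7/3}.\tag{16}$$

**Normalization.** We have
$$\int\psi\,(\bar f-f)\,dy=\frac1Q\Big[\int\psi\,(\hat f-f)\,dy-(Q-1)\int\psi f\,dy\Big].$$
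Here $Q\ge\frac12$, and $Q-1$ is controlled by (16) with $\psi=1$. Off the event (2), the squared error is at most $4$, which adds $O(N^{-2})$ to the risk. Since $p$ is bounded and $h^{7/3}=(L/N)^{28/(12d+43)}$, part (b) follows. ∎

## D Discussion of Assumptions and Lower Bounds

### D.1 Proof of Proposition 3.6

**Openness.** Assumptions 3.1, 3.2(1), 3.3 and 3.4(1) are open by compactness. By (13), the common zeros of $V_{jk}$ and $V_{kj}$ stay uniformly away from $\{g_jg_k=0\}$ under small $C^3$ perturbations. So Assumption 3.4(2) is open as well.

For boxes below a fixed small diameter, Assumption 3.2(2) follows from Assumption 3.2(1) and (4), uniformly over a $C^3$ neighborhood. For the remaining boxes, $\max_{k,s}|\Delta_k(s)|$ is bounded below, and this bound survives small perturbations.

**The Gaussian model.** The assumptions are invariant under affine rescaling of $y$, so we work on $[-T,T]$. With $\eta=\theta_0+\theta\cdot x$, write
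$$f=\exp\{\eta y-y^2/2-\Lambda(\eta)\}.$$
The conditional mean is $\mu=\Lambda'(\eta)$, and the conditional variance is $\Lambda''(\eta)>0$. Hence $\partial_j\mu=\theta_j\Lambda''\ne0$. For covariates $j,k$,
$$g_j=\frac{\theta_j\,g\,(y-\mu)}2,\qquad g_{jk}=\theta_j\theta_k\,g\,\Big(\frac{(y-\mu)^2}4-\frac{\Lambda''}2\Big),\qquad \kappa_j=\theta_j\Big(\frac{y-\mu}2-\frac{\Lambda''}{y-\mu}\Big).$$

The derivative $g_j$ vanishes only at $y=\mu$, where $g_{jj}\ne0$. The derivative $g_0=g\,(\eta-y)/2$ vanishes only at $y=\eta$, where $g_{00}\ne0$. This gives Assumption 3.2(1).

The function in Assumption 3.3 equals $\theta_j^3g^2\big((y-\mu)^2/8+\Lambda''/4\big)$, which is never zero.

At $y=\mu$ we have $g_{jj}g_{kk}-9g_{jk}^2=-8g_{jk}^2\ne0$. This gives Assumption 3.4(1). Next, $V_{jk}=-\frac13(2\kappa_j+\partial_j\log p)$, so $\partial_yV_{jk}\ne0$ wherever it is defined. As $T\to\infty$, we have $\mu-\eta\to0$ and $\Lambda''\to1$, uniformly in $x$. So at points with $y=\eta\ne\mu$, the value $|\kappa_j|$ tends to infinity uniformly. For large $T$, the function $V_{jk}$ therefore has no zero where $g_0=0$. This gives Assumption 3.4(2).

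It remains to check Assumption 3.2(2). If the outcome side of the box is not a point, its outcome profile is a positive mixture of Gaussian functions. This is real-analytic on $\mathbb R$ and tends to zero at infinity, so it is not constant on any interval.

If the outcome side is a point $y$, choose a covariate side $j$ that is not a point. Its profile extends to a positive real-analytic function of $t\in\mathbb R$. This function tends to zero as $\theta_jt\to+\infty$ if $y<T$, and as $\theta_jt\to-\infty$ if $y>-T$. So it too is not constant on any interval. ∎

### D.2 Proof of Proposition 4.1

Choose a subcube $D_0$ on which every $|\partial_j\mu|$ is bounded below. For a covariate cell $A$, put $a=|A\cap D_0|$. Some side of $A\cap D_0$ has length at least $a^{1/d}$. Integrating along that side shows that every constant has squared error $\gtrsim a^{1+2/d}$ on $A$. Summing over the cells and applying Jensen's inequality proves (a).

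For (b), condition on the covariates and on the partition. Since $f$ is bounded, $\operatorname{Var}(Y\mid X)\gtrsim1$. With probability at least $1-N^{-2}$, the covariate part of (2) holds. Each cell then contains $O(N|A|+L)$ observations, so its conditional expected squared error is at least a constant times
$$a^{1+2/d}+\frac{|A|}{N|A|+L}\ \ge\ a\Big(a^{2/d}+\frac1{Na+L}\Big)\ \gtrsim\ a\,N^{-2/(d+2)} .$$
Summing over the cells proves (b). ∎
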